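\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\setlist[enumerate]{label=(\roman*), align=left}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\inte}{int}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\algnewcommand{\Input}[1]{\State \textbf{Input:} #1}

\begin{document}

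\title{On the Optimal Iteration Complexity of Batch Cutting in Norm-Minimization-Based Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The batch-cutting algorithm for convex vector optimization refines a polyhedral outer approximation by cutting off its $K$ farthest vertices in each iteration. For $q$ objectives, the known error bound after $k$ iterations is $O(k^{2/(1-q)})$, the same as for a single cut. We prove two stronger bounds, valid for every norm and without smoothness assumptions. First, when all eligible vertices are cut, the algorithm converges geometrically, at the rate $e^{-ck/q}$ with an absolute constant $c>0$. Second, for finite $K$ we add a screening test that keeps near-duplicate cuts out of the batch and requires no further subproblems. The error is then $O\bigl((Kk)^{2/(1-q)}+e^{-ck/q}\bigr)$, with constants independent of $K$. Both terms, including the factor $1/q$ in the exponent, are optimal in the worst case among methods that cut at vertices. For $q=2$ the test never rejects a cut, so the second bound holds for the original algorithm. For $q\geq3$ we give examples in which it fails without the test.
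\end{abstract}

\section{Introduction}\label{sec:intro}

The algorithm of Ararat, Ulus and Umer~\cite{Ararat2022,Ararat2024} solves a convex vector optimization problem (CVOP) with $q$ objectives by enclosing a compact slice $A$ of the upper image in a decreasing sequence of polytopes $P_k$. For every vertex $v$ of $P_k$ it computes
\begin{equation}\label{eq:subproblem}
d(v):=\min_{y\in A}\|y-v\|,
\end{equation}
together with a supporting halfspace of $A$ at distance $d(v)$ from $v$. Only the halfspace of a farthest vertex is used to form $P_{k+1}$. The batch-cutting algorithm of Alshahrani~\cite{Batch} uses the halfspaces of the $K$ farthest vertices.

With one cut per iteration, the Hausdorff error $\delta_H(P_k,A)$ is $O(k^{2/(1-q)})$. This is proved in~\cite{Ararat2024} for the Euclidean norm, in~\cite{Lp} for $\ell_p$ norms, and in~\cite{Adaptive} for fixed and adaptive inner-product norms. The main theorem of~\cite{Batch} gives the same bound for batch cutting. Its proof follows one cut from each batch, so the bound does not reflect the large savings in iterations observed there. Whether the bound $O((Kk)^{2/(1-q)})$ can be obtained is posed as an open problem in~\cite[Section~6]{Batch}.

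Two difficulties stand in the way. The cuts in one batch may nearly coincide, and a polytope may offer far fewer than $K$ substantially different cuts. In the second case one has to show that taking all of them makes rapid progress, which does not follow from counting cuts.

We address both difficulties. Let $D$ be the diameter of $P_0$, and for this summary set the tolerance to zero. For the algorithm of~\cite{Batch} with all eligible cuts, one of the configurations tested there, we prove
\[
\delta_H(P_k,A)\leq 3D\,e^{-c_0k/q}
\]
with an absolute constant $c_0>0$ (Theorem~\ref{thm:geometric}). The guaranteed number of iterations for accuracy $\varepsilon$ thus drops from order $\varepsilon^{-(q-1)/2}$ to $O(q\log(D/\varepsilon))$. For finite $K$, we skip a vertex $v$ if a cut already in the batch removes it with margin at least $d(v)/2$. This gives
\[
\delta_H(P_k,A)\leq C_0\,qD\,(Kk)^{2/(1-q)}+3D\,e^{-c_0k/(2q)}\qquad\text{for all }K,k\geq1,
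\]
with an absolute constant $C_0$ (Theorem~\ref{thm:main}). For $q=2$ no vertex is ever skipped, so the open problem has a positive answer for the original algorithm. For $q\geq3$ we obtain the proposed rate with the test, and we show that the displayed bound is false without it. We also prove lower bounds matching each of the two terms.

Outer approximation in objective space goes back to Benson~\cite{Benson1998}; for convex problems, including the option of cutting at several vertices before updating the polyhedron, see~\cite{Lohne2014}. The rate analyses cited above build on the theory of adaptive polyhedral approximation~\cite{Kamenev1999,Lotov2004}. They move support points along their normals and pack the resulting points, a device that goes back to Dudley~\cite{Dudley1974} and Bronshtein and Ivanov~\cite{Bronshtein1975}. Our count of the accepted cuts is an adaptation of this argument, and it uses the Euclidean expansion of~\cite[Lemma~7]{Lp}.

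Geometric progress per round is familiar in the plane, where sandwich and chord algorithms~\cite{Rote1992,Chord} subdivide independent triangles whose areas shrink by a constant factor. For $q\geq3$ the cuts at different vertices interact, and this argument is not available. The closest precedent we know is the parallel Delaunay refinement of Spielman, Teng and \"Ung\"or~\cite{STU}, which inserts an independent set of circumcenters in each round and needs polylogarithmically many rounds. Our screening test plays the role of their independence condition.

The main new ingredient is a potential function, namely a moment of the violation of a random valid inequality for $A$. We show that its maximum over $P_k$ falls by a constant factor whenever all vertices are cut deeply. The construction was suggested by Karmarkar's potential reduction~\cite{Karmarkar1984} and by the universal barrier of Nesterov and Nemirovskii~\cite{NN1994}, although the proof uses no interior-point theory.

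Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:full} proves geometric convergence for full batches, and Section~\ref{sec:screened} treats arbitrary batch sizes. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{Ararat2024,Batch}. Let $q\geq2$, and let $\|\cdot\|$ be any norm on $\R^q$, with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $\one$ for the vector of ones, and $t_+:=\max\{t,0\}$. The problem is
\begin{equation}\label{P}\tag{P}
\min\Gamma(x)\quad\text{w.r.t. }\leq_C\quad\text{s.t. }x\in X,
\end{equation}
and its upper image is $\cP:=\Gamma(X)+C$.

\begin{assumption}[Standing hypotheses]\label{ass:standing}
The ordering cone $C\subset\R^q$ is polyhedral, pointed and solid. The feasible set $X\subset\R^n$ is convex and compact, with nonempty interior. The map $\Gamma:X\to\R^q$ is continuous and $C$-convex.
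\end{assumption}

Let $\omega^1,\dots,\omega^J$ generate the dual cone $C^+$, with $\|\omega^j\|_*=1$, and let $\bar w$ be their normalized sum. Let $S:=\{y:\bar w^Ty\leq\gamma\}$, with $\gamma$ large enough that $\Gamma(X)\subset\inte S$. As in~\cite[Section~4]{Ararat2024}, the slice and the initial polytope are
\begin{equation}\label{eq:init}
A:=\cP\cap S,\qquad
P_0:=S\cap\bigcap_{j=1}^J\Bigl\{y:(\omega^j)^Ty\geq\min_{x\in X}(\omega^j)^T\Gamma(x)\Bigr\}.
\end{equation}
We call this a \emph{standard start} if the $\omega^j$ are the extreme directions of $C^+$, and a \emph{warm start} if further weights are included. In both cases every halfspace defining $P_0$ supports $A$. Let $D$ be the diameter of $P_0$ in the norm $\|\cdot\|$. Theorems~\ref{thm:geometric} and~\ref{thm:main} use only that $A$ is a convex body contained in the polytope $P_0$.

Put $\sigma(w):=\max_{y\in A}w^Ty$ and $H(w,A):=\{y:w^Ty\leq\sigma(w)\}$. The dual form of~\eqref{eq:subproblem} is
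\[
d(v)=\max_{\|w\|_*\leq1}\bigl(w^Tv-\sigma(w)\bigr).
\]
For $v\notin A$, let $w^v$ be any maximizer, and define the affine function $\ell_v(y):=(w^v)^Ty-\sigma(w^v)$. The \emph{cut of $v$} is $H(w^v,A)=\{\ell_v\leq0\}$. If $y^v$ is any point of $A$ nearest to $v$, then $d(v)\leq(w^v)^T(v-y^v)\leq\|w^v\|_*\,d(v)$, and equality must hold throughout. Hence
\begin{equation}\label{eq:cut}
\ell_v\leq d,\qquad \ell_v(v)=d(v),\qquad \ell_v(y^v)=0,\qquad \|w^v\|_*=1 .
\end{equation}
For a smooth norm, $w^v$ is the gradient of the norm at $v-y^v$. Since $d$ is convex, the error of a polytope $P_k\supseteq A$ is
\[
h_k:=\delta_H(P_k,A)=\max_{y\in P_k}d(y)=\max_{v\in\ext(P_k)}d(v).
\]

Given a tolerance $\varepsilon\geq0$, a vertex is \emph{eligible} if $d(v)>\varepsilon$. Each algorithm below stops when there is no eligible vertex. Otherwise, iteration $k$ selects a nonempty set $\cC_k$ of eligible vertices of $P_k$ and sets
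\begin{equation}\label{eq:update}
P_{k+1}:=P_k\cap\bigcap_{u\in\cC_k}H(w^u,A).
\end{equation}
The \emph{plain rule}~\cite[Algorithm~2]{Batch} takes the $K$ eligible vertices with the largest values of $d$, or all of them if there are fewer than $K$. The result we improve is the following.

\begin{theorem}[{\cite[Theorem~7]{Batch}}]\label{thm:known}
Under Assumption~\ref{ass:standing}, the plain rule with an $\ell_p$ norm, $1<p<\infty$, satisfies $h_k\in O(k^{2/(1-q)})$.
\end{theorem}

\section{Full-batch algorithm}\label{sec:full}

We begin with the plain rule when there is no limit on the batch size.

\begin{algorithm}[H]
\caption{Full-Batch Norm-Minimization Algorithm}\label{alg:full}
\begin{algorithmic}[1]
\Input{slice $A$, polytope $P_0\supseteq A$, tolerance $\varepsilon\geq0$, norm $\|\cdot\|$}
\For{$k=0,1,2,\dots$}
  \State Solve~\eqref{eq:subproblem} for all $v\in\ext(P_k)$ in parallel
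  \State \textbf{if} $h_k\leq\varepsilon$ \textbf{then return} $P_k$
  \State Set $\cC_k\gets\{v\in\ext(P_k):d(v)>\varepsilon\}$ and form $P_{k+1}$ by~\eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis needs only that each distant vertex is removed with a good margin, possibly by the cut of another vertex. We state it in this form for use in Section~\ref{sec:screened}.

\begin{definition}[Complete iteration]\label{def:complete}
Let $\eta\geq0$. Iteration $k$ is \emph{$\eta$-complete} if, for every $v\in\ext(P_k)$ with $d(v)>\eta$, some $u\in\cC_k$ satisfies $\ell_u(v)\geq d(v)/2$.
\end{definition}

\begin{theorem}[Geometric convergence]\label{thm:geometric}
Let $c_0:=1/3500$ and $\eta\geq0$, and let the polytopes be generated by~\eqref{eq:update}. If at least $j$ of the iterations $0,\dots,k-1$ are $\eta$-complete, then
\begin{equation}\label{eq:geometric}
h_k\leq\eta+3D\,e^{-c_0j/q}.
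\end{equation}
In particular, the iterates of Algorithm~\ref{alg:full} satisfy $h_k\leq\varepsilon+3D\,e^{-c_0k/q}$.
\end{theorem}

\begin{proof}
Translate so that $0\in A$, and put $m:=q+1\geq3$. Let $\cL$ be the set of affine functions $\ell(y)=w^Ty-\beta$ with
\[
\|w\|_*\leq1,\qquad \sigma(w)\leq\beta\leq D.
\]
Identify $\ell$ with $(w,\beta)\in\R^m$. Since $\sigma$ is convex and $0\leq\sigma(w)\leq D\|w\|_*$, the set $\cL$ is convex and compact, has nonempty interior, and contains every $\ell_v$. Moreover,
\begin{equation}\label{eq:range}
-2D\leq\ell(y)\leq d(y)\leq D\qquad(\ell\in\cL,\ y\in P_0).
\end{equation}
All integrals below are taken with respect to the uniform probability measure $\mu$ on $\cL$. Define
\[
\Psi(y):=\int_{\cL}\bigl(\ell(y)-\eta\bigr)_+^{2m}\,d\mu(\ell).
\]
In Steps 1--3 we show that
\begin{equation}\label{eq:contraction}
\max_{P_{i+1}}\Psi\leq\Bigl(1-\frac1{760}\Bigr)\max_{P_i}\Psi\qquad\text{if iteration $i$ is $\eta$-complete.}
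\end{equation}
Fix such an iteration and a point $x\in P_{i+1}$ with $\Psi(x)>0$.

\step{Step 1: Comparison with a vertex.}
Put $b(\ell):=\ell(x)-\eta$. The function $y\mapsto\int b(\ell)_+^{2m-1}(\ell(y)-\eta)\,d\mu(\ell)$ is affine and equals $\Psi(x)$ at $x\in P_i$. Let $v$ be a vertex of $P_i$ that maximizes it, and put $a(\ell):=\ell(v)-\eta$. Then
\[
\int a_+b_+^{2m-1}\geq\int a\,b_+^{2m-1}\geq\Psi(x)>0.
\]
In particular, $M:=\max_{\cL}a=d(v)-\eta$ is positive. The arithmetic--geometric mean inequality gives
\[
m\,a_+b_+^{2m-1}\leq a_+^mb_+^m+(m-1)b_+^{2m},
\]
so $\int a_+^mb_+^m\geq\Psi(x)$. With $E:=(a_+^m-b_+^m)^2$, it follows that
\begin{equation}\label{eq:pythagoras}
\int E=\Psi(v)-2\int a_+^mb_+^m+\Psi(x)\leq\Psi(v)-\Psi(x).
\end{equation}

\step{Step 2: An inequality that distinguishes $v$ from $x$.}
The functions $a$, $b$ and $g:=a-b$ are affine on $\cL$. We claim that some $\ell^*\in\cL$ satisfies
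\begin{equation}\label{eq:witness}
a(\ell^*)\geq0,\qquad |g(\ell^*)|\geq M/2.
\end{equation}
Since $d(v)>\eta$, there is $u\in\cC_i$ with $\ell_u(v)\geq d(v)/2$. Also $\ell_u(x)\leq0$, because $x\in P_{i+1}$. Hence
\[
a(\ell_u)\geq M-d(v)/2,\qquad g(\ell_u)\geq d(v)/2\geq M/2.
\]
If $d(v)\leq2M$, take $\ell^*=\ell_u$. Otherwise put $\lambda:=2M/d(v)\in(0,1)$ and $\ell':=(1-\lambda)\ell_v+\lambda\ell_u$. We have $a(\ell_v)=M$ and $a(\ell')\geq M-\lambda d(v)/2=0$, while
\[
g(\ell')-(1-\lambda)g(\ell_v)=\lambda g(\ell_u)\geq M.
\]
Thus one of $\ell'$ and $\ell_v$ satisfies~\eqref{eq:witness}.

\step{Step 3: Contraction of the potential.}
Put $\delta:=1/(4(m+1))$. Since $m\delta\geq3/16$, we have $(1-\delta)^m\leq e^{-3/16}<5/6$ and $(1+\delta)^m>7/6$. Suppose $a(\ell)>0$ and $|g(\ell)|\geq\delta M$. As $a\leq M$, either $b(\ell)\leq(1-\delta)a(\ell)$ or $b(\ell)\geq(1+\delta)a(\ell)$. Therefore
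\begin{equation}\label{eq:pointwise}
a(\ell)>0\ \text{ and }\ |g(\ell)|\geq\delta M\quad\Longrightarrow\quad E(\ell)\geq a(\ell)^{2m}/36.
\end{equation}
Let $s:=m/(m+1)$ and $T\ell:=s\ell+(1-s)\ell^*$. The homothety $T$ maps $\cL$ into itself. If $a(\ell)>0$, then~\eqref{eq:witness} gives $a(T\ell)\geq s\,a(\ell)>0$ and
\[
|g(T\ell)|+|g(\ell)|\geq|g(T\ell)-s\,g(\ell)|=(1-s)|g(\ell^*)|\geq2\delta M.
\]
So~\eqref{eq:pointwise} applies at $\ell$ or at $T\ell$, and
\[
E(\ell)+s^{-2m}E(T\ell)\geq a(\ell)_+^{2m}/36 .
\]
This inequality is trivial when $a(\ell)\leq0$, so we may integrate it over $\cL$. A change of variables gives $\int E\circ T\leq s^{-m}\int E$, and $s^{-3m}\leq e^3$. Hence
\[
\int E\geq\frac{\Psi(v)}{36(1+e^3)}\geq\frac{\Psi(v)}{760}.
\]
Together with~\eqref{eq:pythagoras}, this proves~\eqref{eq:contraction}.

\step{Step 4: From the potential to the distance.}
By~\eqref{eq:range}, $\Psi\leq D^{2m}$ on $P_0$. The polytopes are nested, so~\eqref{eq:contraction} gives $\Psi\leq D^{2m}e^{-j/760}$ on $P_k$. Let $y\in P_k$ with $\xi:=d(y)-\eta>0$, and put $t:=\xi/(9D)$. The set $(1-t)\ell_y+t\cL\subseteq\cL$ has measure $t^m$. By~\eqref{eq:range}, each of its elements satisfies $\ell(y)-\eta\geq\xi-3Dt=2\xi/3$. Consequently
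\[
\Bigl(\frac{4\xi^3}{81D}\Bigr)^m=t^m\Bigl(\frac{2\xi}{3}\Bigr)^{2m}\leq\Psi(y)\leq D^{2m}e^{-j/760}.
\]
Thus $\xi\leq3De^{-j/(2280m)}$, and $2280m\leq3420q$ gives~\eqref{eq:geometric}. Finally, every iteration of Algorithm~\ref{alg:full} is $\varepsilon$-complete, since one may take $u=v$ in Definition~\ref{def:complete}.
\end{proof}

The error $h_k$ is known at every iteration. In any norm, one can therefore reach an accuracy $\varepsilon'<D$ within $\lceil(q/c_0)\ln(6D/\varepsilon')\rceil$ iterations by using the tolerance $\varepsilon'/2$ and stopping once $h_k\leq\varepsilon'$. For the norms of Theorem~\ref{thm:known}, this adjustment is unnecessary.

\begin{corollary}[Termination for $\ell_p$ norms]\label{cor:lp}
Let $\|\cdot\|=\|\cdot\|_p$ with $1<p<\infty$, and let $0<\varepsilon<D$. Algorithm~\ref{alg:full} stops after $O(q\log(2D/\varepsilon))$ iterations, where the implied constant depends only on $p$.
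\end{corollary}

\begin{proof}
Suppose $h_{k+1}>\varepsilon$, and take $x\in P_{k+1}$ with $d(x)>\varepsilon$. Some vertex $v$ of $P_k$ satisfies $d(v)\geq\ell_x(v)\geq d(x)>\varepsilon$. It belongs to $\cC_k$, so $\ell_v(x)\leq0$. By~\eqref{eq:cut},
\begin{align*}
(w^v-w^x)^T(v-x)&=d(v)-\ell_v(x)-\ell_x(v)+d(x)>\varepsilon,\\
(w^v+w^x)^T(v-y^v)&=d(v)+\ell_x(v)-\ell_x(y^v)>d(v)+\varepsilon.
\end{align*}
Hence $\|w^v-w^x\|_*>\varepsilon/D$ and $\|w^v+w^x\|_*>1+\varepsilon/h_k$. Put $r:=\max\{p,p/(p-1)\}$. Clarkson's inequalities~\cite{Clarkson1936} give $\|w+w'\|_*^r+\|w-w'\|_*^r\leq2^r$ whenever $\|w\|_*=\|w'\|_*=1$. It follows that $1+\varepsilon/h_k<2-\frac2r(\frac{\varepsilon}{2D})^r$. Since $h_k>\varepsilon$, we obtain
\[
h_k-\varepsilon>\frac{4D}{r}\Bigl(\frac{\varepsilon}{2D}\Bigr)^{r+1}.
\]
Theorem~\ref{thm:geometric} now forces $k<(q/c_0)\bigl((r+1)\ln(2D/\varepsilon)+\ln r\bigr)$.
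\end{proof}

\section{Screened batch-cutting algorithm}\label{sec:screened}

When $K$ is finite, the plain rule may spend a whole batch on vertices that any one of their cuts would remove. The next algorithm passes over such vertices and continues down the sorted list.

\begin{algorithm}[H]
\caption{Screened Batch-Cutting Algorithm}\label{alg:screened}
\begin{algorithmic}[1]
\Input{slice $A$, polytope $P_0\supseteq A$, tolerance $\varepsilon\geq0$, norm $\|\cdot\|$, batch size $K$}
\For{$k=0,1,2,\dots$}
  \State Solve~\eqref{eq:subproblem} for all $v\in\ext(P_k)$ in parallel
  \State \textbf{if} $h_k\leq\varepsilon$ \textbf{then return} $P_k$
  \State $\cC_k\gets\emptyset$
  \For{each eligible vertex $v$, in order of non-increasing $d(v)$}
    \If{$|\cC_k|<K$ and $\ell_u(v)<d(v)/2$ for all $u\in\cC_k$} \Comment{Screening test}
      \State $\cC_k\gets\cC_k\cup\{v\}$
    \EndIf
  \EndFor
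  \State Form $P_{k+1}$ by~\eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

Dropping the condition $\ell_u(v)<d(v)/2$ gives the plain rule. Checking it costs at most $K$ inner products per vertex and uses only quantities that have already been computed. In what follows, $c_0$ is the constant of Theorem~\ref{thm:geometric}, and
\[
\Lambda_q:=4^{q-1}(6\sqrt q)^q,\qquad C_0:=2\cdot10^5.
\]

\begin{theorem}[Convergence rate of screened batch cutting]\label{thm:main}
Under Assumption~\ref{ass:standing}, for every norm and every $K\geq1$, each iterate $P_k$ of Algorithm~\ref{alg:screened} with $k\geq1$ satisfies
\begin{equation}\label{eq:main}
\delta_H(P_k,A)\leq\max\bigl\{\varepsilon,\ C_0\,qD\,(Kk)^{2/(1-q)}\bigr\}+3D\,e^{-c_0k/(2q)}.
\end{equation}
If $0<\varepsilon<D$, the algorithm adds at most $\Lambda_q(D/\varepsilon)^{(q-1)/2}$ cuts in total, and it reaches $\delta_H(P_k,A)\leq2\varepsilon$ after at most
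\begin{equation}\label{eq:iterations}
\frac{\Lambda_q}{K}\Bigl(\frac D\varepsilon\Bigr)^{(q-1)/2}+\Bigl\lceil\frac q{c_0}\ln\frac{3D}{\varepsilon}\Bigr\rceil
\end{equation}
iterations.
\end{theorem}

\begin{proof}
Fix $\eta>0$ with $\eta\geq\varepsilon$. We bound the number of iterations that are not $\eta$-complete and then apply Theorem~\ref{thm:geometric}.

\step{Step 1: Counting incomplete iterations.}
Suppose $\cC_k$ contains fewer than $K$ vertices with $d>\eta$. These vertices come first in the scan, so every vertex $v$ with $d(v)>\eta$ was examined while the batch had room. Either $v$ was accepted, or some $u\in\cC_k$ satisfies $\ell_u(v)\geq d(v)/2$. Hence the iteration is $\eta$-complete. Each iteration that is not $\eta$-complete therefore accepts $K$ vertices with $d>\eta$.

Let $v_1,\dots,v_N$ be the vertices with $d>\eta$ accepted up to any given time, in order of acceptance. Then
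\begin{equation}\label{eq:screen}
\ell_{v_i}(v_j)<d(v_j)/2\qquad(i<j).
\end{equation}
Within one batch this is the screening test, and for different batches we even have $\ell_{v_i}(v_j)\leq0$. We shall deduce that
\begin{equation}\label{eq:packing}
N\leq\Lambda_q(D/\eta)^{(q-1)/2}.
\end{equation}
We may assume $N\geq1$, so that $\eta<D$.

\step{Step 2: Separation.}
Translate so that $0\in A$. By John's theorem~\cite{John1948}, there are linear coordinates in which $|y|\leq\|y\|\leq\sqrt q\,|y|$ for all $y$, and hence $\|w\|_*\leq|w|\leq\sqrt q\,\|w\|_*$ for all $w$. We use these coordinates. Write $y_i:=y^{v_i}$ and $w_i:=w^{v_i}$, and put
\[
\alpha_i(t):=y_i+tw_i\quad(D\leq t\leq2D),\qquad \varrho:=\tfrac14\sqrt{D\eta}\leq D/4.
\]
Let $i<j$, $\Delta y:=y_j-y_i$ and $\Delta w:=w_j-w_i$. Both cuts support $A$, so
\begin{equation}\label{eq:monotone}
w_i^T\Delta y\leq0\leq w_j^T\Delta y .
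\end{equation}
Using~\eqref{eq:cut} and~\eqref{eq:monotone},
\[
\ell_{v_i}(v_j)=w_i^T(v_j-y_j)+w_i^T\Delta y\geq d(v_j)\bigl(1-\|\Delta w\|_*\bigr)-\Delta w^T\Delta y.
\]
By~\eqref{eq:screen}, either $\|\Delta w\|_*\geq1/4$ or $\Delta w^T\Delta y\geq\eta/4$. Since $\Delta w^T\Delta y\geq0$ in both cases,
\[
|\alpha_j(t)-\alpha_i(t)|^2=|\Delta y+t\Delta w|^2\geq\max\bigl\{t^2|\Delta w|^2,\ 4t\,\Delta w^T\Delta y\bigr\}\geq\varrho^2.
\]
For two parameters $t,t'$, inequality~\eqref{eq:monotone} gives $(t'w_j-tw_i)^T\Delta y\geq0$. Therefore
\[
|\alpha_j(t')-\alpha_i(t)|\geq|t'w_j-tw_i|\geq\|t'w_j-tw_i\|_*\geq|t'-t|,
\]
and this last bound also holds for $i=j$.

\step{Step 3: Packing bound.}
Let $t$ range over the values $D,D+\varrho,D+2\varrho,\dots$ that lie in $[D,2D]$. By Step~2, the $\alpha_i(t)$ form a family of at least $ND/\varrho$ points with pairwise Euclidean distances at least $\varrho$. The open balls of radius $\varrho/2$ around them are disjoint. They lie in the ball about the origin of radius $D+2\sqrt qD+D/8\leq3\sqrt qD$. Comparing volumes gives $ND/\varrho\leq(6\sqrt qD/\varrho)^q$, which is~\eqref{eq:packing}.

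\step{Step 4: Assembly.}
By Step~1 and~\eqref{eq:packing}, at most $K^{-1}\Lambda_q(D/\eta)^{(q-1)/2}$ iterations are not $\eta$-complete. Note that
\[
(2\Lambda_q)^{2/(q-1)}=576\,q\,(144q)^{1/(q-1)}\leq576\cdot288\,q\leq C_0\,q.
\]
If $\eta$ is the maximum in~\eqref{eq:main}, then at least $k/2$ of the first $k$ iterations are $\eta$-complete, and Theorem~\ref{thm:geometric} gives~\eqref{eq:main}. If $\eta=\varepsilon>0$, then~\eqref{eq:packing} counts all accepted cuts, and Theorem~\ref{thm:geometric} gives~\eqref{eq:iterations}.
\end{proof}

\begin{remark}[Effect of the batch size]
For fixed $q$, the exponential term in~\eqref{eq:main} is dominated by the other term once $k$ exceeds a constant multiple of $\log(2K)$. From then on, and down to the tolerance, the error is $O((Kk)^{2/(1-q)})$ uniformly in $K$. The bound on the total number of cuts does not depend on $K$. A large batch size therefore yields $O(\log(1/\varepsilon))$ iterations and $O(\varepsilon^{-(q-1)/2})$ cuts in the same run.
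\end{remark}

For two objectives, screening changes nothing.

\begin{proposition}[Two objectives]\label{prop:plane}
Let $q=2$, and let $P_0$ be given by~\eqref{eq:init}. Then Algorithm~\ref{alg:screened} coincides with the plain rule, which therefore satisfies Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Every edge of $P_k$ lies on a supporting line of $A$, and so contains a point of $A$. Let $u\notin A$ be a vertex, and choose $a_1,a_2\in A$ on the two edges at $u$. Any other vertex can be written as
\[
v=u+\lambda_1(a_1-u)+\lambda_2(a_2-u),\qquad\lambda_1,\lambda_2\geq0.
\]
Here $\lambda_1+\lambda_2\geq1$, since otherwise $v$ would lie strictly between $u$ and a point of $[a_1,a_2]$. Thus
\[
\ell_u(v)=(1-\lambda_1-\lambda_2)\,d(u)+\lambda_1\ell_u(a_1)+\lambda_2\ell_u(a_2)\leq0,
\]
and the condition $\ell_u(v)<d(v)/2$ holds for every eligible $v\neq u$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

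We now test each term of~\eqref{eq:main}, and then the need for screening. All examples satisfy Assumption~\ref{ass:standing} with $\Gamma(x)=x$, and the tolerance is $\varepsilon=0$. By a \emph{vertex-cutting method} we mean any rule for choosing the sets $\cC_k$ in~\eqref{eq:update}. The symbol $c_q$ denotes a positive constant depending only on $q$, whose value may change between occurrences.

\subsection{Can the dependence on the number of cuts be improved?}

The \emph{ball problem} has $C=\R^q_+$ and $X=B$, the Euclidean unit ball. It is a translate of the first test problem in~\cite{Batch}. Let $\Sigma:=\{u\in-\R^q_+:|u|=1\}$. Then $\cP=\{y:u^Ty\leq1\text{ for all }u\in\Sigma\}$, and in the Euclidean norm
\begin{equation}\label{eq:ball}
d(tu)=t-1,\qquad\ell_{tu}(y)=u^Ty-1\qquad(u\in\Sigma,\ t>1).
\end{equation}
The following is the classical cap-covering bound, included for completeness.

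\begin{proposition}\label{prop:ball}
On the ball problem with the Euclidean norm and the standard start, every vertex-cutting method with $|\cC_k|\leq K$ has $h_k\geq c_q(Kk)^{2/(1-q)}$ for all $k\geq1$.
\end{proposition}

\begin{proof}
Since $A$ is not a polytope, $h_k>0$. By~\eqref{eq:ball}, $P_k$ contains no point of $(1+2h_k)\Sigma$. It is the intersection of at most $Kk+q+1$ halfspaces containing $B$. Each of them removes from the sphere of radius $1+2h_k$ at most a cap of angular radius $\theta$, where $1+\theta^2/2\leq\sec\theta=1+2h_k$. These caps cover $(1+2h_k)\Sigma$, so $(Kk+q+1)\,h_k^{(q-1)/2}\geq c_q$.
\end{proof}

The proof only counts halfspaces, so the bound holds in any other norm with a different constant.

\subsection{Can the geometric rate be improved?}

The next example has exactly one vertex outside $A$ at every iteration. Neither the batch size nor the selection rule affects the run.

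\begin{theorem}[Sharpness of the geometric rate]\label{thm:chain}
For every $q\geq2$ there is a problem with $C=\R^q_+$ such that, in the norm $\|\cdot\|_\infty$ and from the standard start, $D=44q$ and every vertex-cutting method has
\[
h_k=e^{-3k/q}\qquad\text{for all }k\geq0.
\]
\end{theorem}

\begin{proof}
Put
\[
\rho:=e^{-3/q},\qquad\alpha:=\frac{1-\rho}{2(1-\rho^q)},\qquad\omega:=1-\rho-\alpha=\alpha(1-2\rho^q).
\]
Then $\sum_{i=1}^q\alpha\rho^{i-1}=1/2$, so $1/(2q)\leq\alpha<1/2$ and $0<\omega<1/2$. Since $q(1-e^{-3/q})$ increases with $q$,
\begin{equation}\label{eq:omega}
q\omega\geq(1-e^{-3/2})\,\frac{1-2e^{-3}}{1-e^{-3}}>0.73>\ln2,\qquad\text{and hence}\qquad(1-\omega)^q<\tfrac12.
\end{equation}
Define affine functions on $\R^q$ by $s_{-i}(y):=y_i$ for $1\leq i\leq q$ and
\begin{equation}\label{eq:def-s}
g_k:=\sum_{i=1}^q\alpha\rho^{i-1}s_{k-i}-\rho^k,\qquad s_k:=g_k+\tfrac12s_{k-q}\qquad(k\geq0).
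\end{equation}
By induction, the gradient of each $s_k$ is nonnegative with entries summing to $1$, and any $q$ consecutive functions $s_j$ form an affine coordinate system. From $g_{k+1}=\rho g_k+\alpha s_k-\alpha\rho^qs_{k-q}$ we get
\begin{equation}\label{eq:rec}
g_{k+1}=(1-\omega)g_k+\tfrac\omega2s_{k-q}=(1-\omega)s_k-\bigl(\tfrac12-\omega\bigr)s_{k-q}.
\end{equation}

\step{Step 1: Nested simplices.}
Let
\[
Q_k:=\{s_j\geq0\text{ for }-q\leq j<k\},\qquad Q:=\bigcap_{k\geq0}Q_k,\qquad
Z_k:=\{s_{k-q},\dots,s_{k-1}\geq0,\ g_k<0\}.
\]
On $Z_{k+1}$, the second form of~\eqref{eq:rec} gives $s_{k-q}>0$, and then the first form gives $g_k<0$. Thus $Z_{k+1}\subseteq Z_k$, and consequently $Z_k\subseteq Q_k$. If $y\in Q_k\setminus Q$ and $j\geq k$ is the first index with $s_j(y)<0$, then $g_j(y)\leq s_j(y)<0$, so $y\in Z_j$. Using also $\alpha\rho^{i-1}\geq e^{-3}/(2q)>1/(41q)$, we obtain
\begin{equation}\label{eq:nest}
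Q_k\setminus Q\subseteq Z_k\subseteq Q_k,\qquad Z_k\subseteq Z_0\subseteq\{y\geq0:\one^Ty<41q\}.
\end{equation}

\step{Step 2: The problem.}
Let $X:=Q\cap\{\one^Tx\leq42q\}$. By~\eqref{eq:nest}, $Q$ contains every $y\geq0$ with $\one^Ty\geq41q$. Also $Q+\R^q_+=Q\subseteq\R^q_+$. Hence $X$ is a convex body, $X+\R^q_+=Q$, and each coordinate has minimum $0$ on $X$. With $S=\{\one^Ty\leq44q\}$, the standard start gives $A=Q\cap S$, $P_0=Q_0\cap S$ and $D=44q$.

Let $v_k$ be the common zero of $s_{k-q},\dots,s_{k-1}$. Since $s_k(v_k)=g_k(v_k)=-\rho^k$, this point lies in $Z_k\setminus A$, and it is a vertex of $Q_k\cap S$. For any other $y\in Z_k$, the points $v_k+t(y-v_k)$ lie in $Z_k\subseteq Q_k\cap S$ for all $t$ near $1$, so $y$ is not a vertex. By~\eqref{eq:nest}, $v_k$ is the only vertex of $Q_k\cap S$ outside $A$.

\step{Step 3: The cut of $v_k$.}
Put $t_j:=-\rho^{-k}s_{k+j}(v_k)$ for $j\geq-q$, and $G_j:=-2\rho^{-k}g_{k+j}(v_k)$ for $j\geq0$. Then $t_{-q}=\dots=t_{-1}=0$ and $G_0=2$. By~\eqref{eq:def-s} and~\eqref{eq:rec},
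\[
t_j=\tfrac12G_j+\tfrac12t_{j-q},\qquad G_{j+1}=(1-\omega)G_j+\omega t_{j-q}\qquad(j\geq0).
\]
Thus $t_j=(1-\omega)^j$ for $0\leq j<q$, and $G_q=2(1-\omega)^q<1$ by~\eqref{eq:omega}. It follows that $\vartheta:=\max\{t_1,\dots,t_q,G_{q+1}\}$ lies in $(0,1)$. Both recursions are averages, so $t_j\leq\vartheta$ for all $j\geq1$.

At the point $y:=v_k+\rho^k\one$ we therefore have $s_k(y)=0$, $\one^Ty<42q$, and $s_j(y)\geq(1-\vartheta)\rho^k$ for all $j\neq k$. The $s_j$ are $1$-Lipschitz for $\|\cdot\|_\infty$. Hence $y$ is a point of $A$ nearest to $v_k$, $d(v_k)=\rho^k$, and $A$ coincides with $\{s_k\geq0\}$ near $y$. By~\eqref{eq:cut}, the cut of $v_k$ supports $A$ at $y$, so it is $\{s_k\geq0\}$. Induction gives $P_k=Q_k\cap S$ and $h_k=\rho^k$.
\end{proof}

For fixed $q$ and bounded $D$, Proposition~\ref{prop:ball} and Theorem~\ref{thm:chain} show that the order $K^{-1}\varepsilon^{-(q-1)/2}+\log(1/\varepsilon)$ in~\eqref{eq:iterations} is optimal among vertex-cutting methods, in the worst case over problems and norms.

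\subsection{Is screening necessary?}

For $q\geq3$, many vertices can lie close together and produce almost the same cut. The plain rule then treats only one such cluster per iteration.

\begin{theorem}[Failure of the plain rule]\label{thm:plain}
Let $K,k\geq1$, and use the Euclidean norm.
\begin{enumerate}[label=(\alph*)]
\item For every $q\geq3$, the ball problem has a warm start from which the plain rule with batch size $K$ gives $h_k\geq c_q\,k^{2/(1-q)}$.
\item For $q=3$, there is a problem for which the plain rule with batch size $K$ and the standard start gives $h_k\geq1/\bigl(512(k+1)^2\bigr)$.
\end{enumerate}
In both cases $D$ is bounded in terms of $q$ alone.
\end{theorem}

Part~(a) shows that, over all starts of the form~\eqref{eq:init}, the worst case of the plain rule has the same order for every finite $K$. Part~(b), with $K=k^2$ and $k\to\infty$, shows that~\eqref{eq:main} fails for the plain rule even from the standard start, whatever values are given to $C_0$ and $c_0$. Both parts rest on the following observation.

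\begin{lemma}\label{lem:stall}
Let $U_1,\dots,U_N\subseteq P_0\setminus A$ and $\eta_0>\eta_1>\dots>\eta_N>0$ satisfy:
\begin{enumerate}
\item every $y\in P_0$ with $d(y)>\eta_N$ lies in some $U_i$, and $d\leq\eta_{i-1}$ on $U_i$;
\item each $U_i$ contains at least $K$ vertices of $P_0$ with $d>\eta_i$;
\item $\ell_u\leq0$ on $U_j$ whenever $u\in U_i$ and $i<j$.
\end{enumerate}
Then the plain rule with batch size $K$ has $h_{N-1}>\eta_N$.
\end{lemma}

\begin{proof}
We show by induction that $U_{i+1}\cup\dots\cup U_N\subseteq P_i$ for $0\leq i<N$. This is clear for $i=0$. If it holds for $i$, the $K$ vertices in $U_{i+1}$ given by~(ii) are still vertices of $P_i$. Every $u\in\cC_i$ therefore has $d(u)>\eta_{i+1}$, and lies in $U_1\cup\dots\cup U_{i+1}$ by~(i). By~(iii), the sets $U_{i+2},\dots,U_N$ are contained in $P_{i+1}$. In the end $U_N\subseteq P_{N-1}$, and~(ii) gives the claim.
\end{proof}

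\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Put $N:=k+1$.

\step{Part (a).}
Let $\theta:=c_qN^{-1/(q-1)}$ with $c_q\leq1/10$. If $c_q$ is small enough, there are great-circle arcs $I_1,\dots,I_N$ of length $\theta$ whose closed $4\theta$-neighborhoods on the unit sphere are disjoint and contained in $\Sigma$. Choose numbers $\eta_i$ and angles $\theta_i\in(\theta,2\theta)$ with
\[
\eta_0=\sec2\theta-1,\qquad\eta_N=\sec\theta-1,\qquad\eta_i<\sec\theta_i-1<\eta_{i-1}\quad(1\leq i\leq N).
\]
Let $O_i$ be the open $\theta_i$-neighborhood of $I_i$ on the sphere. Put $W:=\Sigma\setminus\bigcup_iO_i$ and
\[
Q:=S\cap\{y:w^Ty\leq1\text{ for all }w\in W\}.
\]

Let $y\in Q\setminus A$. The open cap $\{w:|w|=1,\ w^Ty>1\}$ meets $\Sigma$ and misses $W$. It is connected, and $W$ contains the boundaries of the $O_i$, so the cap lies in a single $O_i$. Since $q\geq3$, the arc $I_i$ lies in a hyperplane through the origin. The set $O_i$ stays within angle $\theta_i$ of that hyperplane, so the cap has angular radius at most $\theta_i$. Thus
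\begin{equation}\label{eq:spike}
y/|y|\in O_i\qquad\text{and}\qquad1<|y|\leq\sec\theta_i.
\end{equation}
Conversely, $(\sec\theta_i)u\in Q\setminus A$ for every $u\in I_i$. By~\eqref{eq:spike}, each of these infinitely many points is a local maximizer of the strictly convex function $|y|^2$ on $Q$, and hence an extreme point of $Q$.

Now replace $W$ by increasing finite subsets that contain the negative coordinate vectors and have dense union in $W$. This produces warm starts $P^{(1)}\supseteq P^{(2)}\supseteq\cdots$, contained in the standard initial simplex, with intersection $Q$. Every extreme point $y$ of $Q$ is a limit of their vertices. Indeed, write $y$ as a convex combination of $q+1$ vertices of $P^{(L)}$. Any subsequence has a further subsequence along which the coefficients and the vertices converge. The limit points lie in $Q$, so one of them equals $y$.

Take $P_0:=P^{(L)}$ with $L$ large, and set
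\[
U_i:=\{y\in P_0:1<|y|\leq1+\eta_{i-1},\ \text{$y/|y|$ is within angle $3\theta$ of $I_i$}\}.
\]
Condition~(i) of Lemma~\ref{lem:stall} follows from~\eqref{eq:ball}, \eqref{eq:spike} and compactness. Condition~(ii) follows by approximating $K$ distinct points of $(\sec\theta_i)I_i$ by vertices. If $u\in U_i$ and $y\in U_j$ with $i\neq j$, the angle between them is at least $2\theta$. Then $\ell_u(y)\leq|y|\cos2\theta-1\leq0$, which is~(iii). The lemma gives $h_k>\sec\theta-1\geq\theta^2/2$.

\step{Part (b).}
Let $L$ be a large multiple of $4N$, let $T:=\{j/(2L):j=-L,\dots,L\}$, and put
\[
Q:=\bigl\{y\in\R^3:y_3\geq ty_1+\sqrt{1-t^2}\,|y_2|-t^2/2\ \text{ for all }t\in T\bigr\}.
\]
Let $C$ be the recession cone of $Q$. The generators $(-t,\pm\sqrt{1-t^2},1)$ of $C^+$ lie on a circle, so they are all extreme. They have equal norms, and their sum is a positive multiple of $(0,0,1)$. The right-hand side in the definition of $Q$ is strictly concave in $t$, so at most two values of $t$ are active at any point, and they are consecutive. The vertices of $Q$ are therefore the points $\bigl(\frac{t+t'}2,0,\frac{tt'}2\bigr)$ with $t,t'$ consecutive in $T$.

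Put $\delta:=1/(8N)$ and $\tau_i:=2i\delta$ for $1\leq i\leq N$, so that $\tau_i$ and $\tau_i\pm\delta$ belong to $T$. Choose $\delta^2/4=\eta_0>\zeta_1>\eta_1>\dots>\zeta_N>\eta_N=\delta^2/8$, and define
\[
\phi_i(y):=\frac{\tau_iy_1-\tau_i^2/2-y_3}{\sqrt{1+\tau_i^2}}+\zeta_i,\qquad U_i:=\{y\in Q:\phi_i(y)>0\}.
\]
We have $\phi_i\leq\zeta_i$ on $Q$. If $y\in Q$ and $\phi_i(y)\geq0$, then $y_3\leq\tau_iy_1-\tau_i^2/2+2\zeta_i$. The constraints for $t=\tau_i\pm\delta$ and $t=\tau_i$ then give
\begin{equation}\label{eq:caps}
|y_1-\tau_i|<\delta,\qquad|y_2|<1,\qquad y_3<1.
\end{equation}
In particular, the $U_i$ are disjoint.

The polyhedron $\cP:=Q\cap\bigcap_i\{\phi_i\leq0\}$ has recession cone $C$, since $(-\tau_i,0,1)\in C^+$. All its vertices satisfy $y_3<1$. Hence it is the upper image for $X:=\cP\cap\{y_3\leq2\}$. Each linear constraint of $Q$ is active at a point of $Q$ with $|y_2|=1$ and $y_1=t+t/\sqrt{1-t^2}$, and this point lies in $\cP$ by~\eqref{eq:caps}. With $S=\{y_3\leq3\}$, the standard start is therefore $P_0=Q\cap S$. The constraints for $t=\pm1/2$ bound its diameter by an absolute constant.

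The unit vector $\nu_i:=-\nabla\phi_i$ belongs to $C$, and $\nu_i^T\nu_j>0$ for all $j$. For $y\in U_i$, the projection $y+\phi_i(y)\nu_i$ of $y$ onto $\{\phi_i\leq0\}$ thus lies in $A$. Hence $d(y)=\phi_i(y)$ and $\ell_y=\phi_i$. Since $P_0\setminus A$ is the disjoint union of the $U_i$, conditions~(i) and~(iii) of Lemma~\ref{lem:stall} hold. At the vertex given by $t,t'$, the value of $\phi_i$ is
\[
\zeta_i-\frac{(t-\tau_i)(t'-\tau_i)}{2\sqrt{1+\tau_i^2}}.
\]
For large $L$, this exceeds $\eta_i$ at $K$ or more vertices, which is~(ii). The lemma gives $h_k>\delta^2/8=1/(512N^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With full batches, the norm-minimization algorithm converges geometrically for every bounded CVOP satisfying Assumption~\ref{ass:standing} and for every norm (Theorem~\ref{thm:geometric}). With screened batches of size $K$, it reaches accuracy $\varepsilon$ in $O(K^{-1}\varepsilon^{-(q-1)/2}+\log(1/\varepsilon))$ iterations (Theorem~\ref{thm:main}), and no vertex-cutting method has a better worst-case order. Each screened iteration either adds $K$ well-separated cuts or reduces the potential by a constant factor.

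These results concern iterations and cuts. They leave the following questions open.
\begin{enumerate}[label=(\arabic*)]
\item The examples in Theorem~\ref{thm:plain} depend on $K$ and $k$, and their initial polytopes have many facets. We have not determined whether, for $q\geq3$, the plain rule gains the factor $K^{2/(1-q)}$ from a simplex start, or on each fixed problem as $k\to\infty$.
\item Theorem~\ref{thm:chain} uses the maximum norm. For the Euclidean norm, the best dependence of the geometric rate on $q$ may be different.
\item We made no attempt to optimize $c_0$ and $C_0$, and we report no experiments. Running time also depends on the number of vertices evaluated, which for $q\geq4$ can grow faster than the number of cuts. The effect of screening on that number remains to be studied.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ararat2022}
\c{C}.~Ararat, F.~Ulus, and M.~Umer, ``A norm minimization-based convex vector optimization algorithm,'' \emph{J. Optim. Theory Appl.}, vol.~194, pp.~681--712, 2022.

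\bibitem{Ararat2024}
\c{C}.~Ararat, F.~Ulus, and M.~Umer, ``Convergence analysis of a norm minimization-based convex vector optimization algorithm,'' \emph{SIAM J. Optim.}, vol.~34, no.~3, pp.~2700--2728, 2024.

\bibitem{Batch}
M.~Alshahrani, ``On parallel and batch-cutting strategies for norm-minimization-based convex vector optimization,'' arXiv:2606.05617, 2026.

\bibitem{Lp}
M.~Alshahrani, ``Convergence rates for $\ell_p$ norm minimization in convex vector optimization,'' arXiv:2605.14324, 2026.

\bibitem{Adaptive}
M.~Alshahrani, ``Adaptive metrics for norm-minimization-based outer approximation in convex vector optimization,'' arXiv:2605.14320, version of July 2026.

\bibitem{Benson1998}
H.~P.~Benson, ``An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem,'' \emph{J. Global Optim.}, vol.~13, pp.~1--24, 1998.

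\bibitem{Lohne2014}
A.~L\"ohne, B.~Rudloff, and F.~Ulus, ``Primal and dual approximation algorithms for convex vector optimization problems,'' \emph{J. Global Optim.}, vol.~60, pp.~713--736, 2014.

\bibitem{Kamenev1999}
G.~K.~Kamenev, ``Efficient algorithms for approximation of nonsmooth convex bodies,'' \emph{Comput. Math. Math. Phys.}, vol.~39, no.~3, pp.~423--427, 1999.

\bibitem{Lotov2004}
A.~V.~Lotov, V.~A.~Bushenkov, and G.~K.~Kamenev, \emph{Interactive Decision Maps: Approximation and Visualization of Pareto Frontier}. Kluwer, 2004.

\bibitem{Dudley1974}
R.~M.~Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, pp.~227--236, 1974.

\bibitem{Bronshtein1975}
E.~M.~Bronshtein and L.~D.~Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol.~16, pp.~852--853, 1975.

\bibitem{Rote1992}
G.~Rote, ``The convergence rate of the sandwich algorithm for approximating convex functions,'' \emph{Computing}, vol.~48, pp.~337--361, 1992.

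\bibitem{Chord}
C.~Daskalakis, I.~Diakonikolas, and M.~Yannakakis, ``How good is the Chord algorithm?'' \emph{SIAM J. Comput.}, vol.~45, no.~3, pp.~811--858, 2016.

\bibitem{STU}
D.~A.~Spielman, S.-H.~Teng, and A.~\"Ung\"or, ``Parallel Delaunay refinement: algorithms and analyses,'' \emph{Internat. J. Comput. Geom. Appl.}, vol.~17, no.~1, pp.~1--30, 2007.

\bibitem{Karmarkar1984}
N.~Karmarkar, ``A new polynomial-time algorithm for linear programming,'' \emph{Combinatorica}, vol.~4, pp.~373--395, 1984.

\bibitem{NN1994}
Y.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{Clarkson1936}
J.~A.~Clarkson, ``Uniformly convex spaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~40, pp.~396--414, 1936.

\bibitem{John1948}
F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}. Interscience, 1948, pp.~187--204.

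\end{thebibliography}

\end{document}
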